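# Optimal Hypothetical Assignments for Average and Conditional Spillover Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Under interference, the effect of one unit's treatment on another unit's outcome depends on how everyone else is treated. Weighted averages of such effects are therefore defined relative to a hypothetical assignment, usually a Bernoulli one. We ask which hypothetical assignment makes a given weighted average easiest to estimate, assuming only partial interference and bounded outcomes. We show that a convex program in the estimand weights determines the smallest minimax risk, up to the logarithm of the attainable gain. The upper bound is achieved by correlated random saturations.

For $K$ clusters with network degree $d$, every independent hypothetical assignment has minimax risk of order at least $1/(Kd)$. The optimal order is $1/(Kd)$ when neighborhoods barely overlap, $1/(Kd^{3/2})$ for discs in the plane, $\log^3 d/(Kd^2)$ for ring lattices, and $1/(Kd^2)$ for cliques. In particular, the logarithm in the general bound cannot be removed. A single assignment is simultaneously rate optimal for the effects conditional on all values of a sender covariate.

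## 1 Introduction

In many randomized experiments, a unit's outcome responds to treatments given to other units. Information sessions offered to some farmers, for example, change the insurance purchases of their friends (Cai et al., 2015). When the population splits into villages, schools or markets, it is common to assume *partial interference*: outcomes may depend in any way on the treatments within a cluster, but not on those outside it (Hudgens and Halloran, 2008).

In this setting, Fang and Forastiere (2025) study a general family of estimands built from the effect of a *sender's* treatment on a *receiver's* outcome. The family includes the indirect effect of Hu et al. (2022) and the inward and outward effects of Fang et al. (2025). Their framework has three inputs. The estimand weights $S$ specify which sender–receiver pairs matter. The hypothetical assignment $\alpha$ specifies how the other units are treated while the sender's treatment is switched. The realized assignment $\beta$ is the experiment that is run.

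The weights come from the scientific question, but the hypothetical assignment often does not. It is needed to make the effects well defined, and in the simulations and application of Fang and Forastiere it is set equal to a Bernoulli design. In this paper we fix the weights and ask **which hypothetical assignment makes the spillover effect easiest to estimate, and how much can be gained over a Bernoulli assignment.**

Choosing among causal estimands for precision is familiar from trimming and overlap weighting (Crump et al., 2009; Li et al., 2018). Those methods change the weights given to units. Here every pair keeps its prescribed weight, and only the distribution of the background treatments changes.

Three lines of work are closest to ours.

- **Optimal designs under a model.** Baird et al. (2018) optimize saturation designs when spillovers depend on the treated share. Borusyak et al. (2026) optimize over all designs on a general network, including cliques and circles. They assume a linear exposure model and minimize the worst-case approximate variance of recentered instrumental variable estimators. We use no outcome model, and our lower bounds hold for all estimators in finite samples.
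- **Minimax theory for fixed estimands.** Kandiros et al. (2026) and Karwa and Airoldi (2026) optimize the design and estimator for fixed contrasts between exposures, such as direct and global effects. We add a minimization over $\alpha$. When $\alpha$ is Bernoulli$(1/2)$, optimizing the design and estimator alone gains only a constant factor.
- **Varying the saturation.** Hu et al. (2022) relate their effects to the derivative of the mean outcome in the treatment probability. Viviano and Rudder (2024) estimate such derivatives by perturbing that probability across clusters. Our assignment for cliques builds on this idea. On other networks, each receiver requires a perturbation in a different direction, and one assignment must serve all of them.

We also borrow from outside causal inference. We combine multilinear extensions (Owen, 1972) with the integration by parts used for average derivatives (Härdle and Stoker, 1989). Our convex program is of the kind used to optimize correlated noise in differential privacy (Li et al., 2010; Nikolov and Tang, 2024). The construction for discs uses the quadtree allocation of Cormode et al. (2012). The lower bound for rings adapts the tree arguments of Bairaktari et al. (2026) and Harrison and Leeman (2026) for private counting.

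We obtain four results. First, for arbitrary weights and cluster sizes, we determine the smallest minimax risk up to a logarithmic factor. This gives a necessary and sufficient condition for independent assignment to be rate optimal. Second, we construct an assignment that achieves the upper bound with $\alpha=\beta$. When clusters have comparable total weights, it does so with the regression estimators of Fang and Forastiere. Third, we show that there is no trade-off among the effects conditional on different values of a sender covariate. Fourth, we find the exact rate for four types of network, which shows that both general bounds are attained.

Sections 2 and 3 give the setting and the estimands. Sections 4 and 5 treat average and conditional effects, Section 6 gives the exact rates, and Section 7 concludes. Proofs are collected in the appendices.

## 2 Setup

There are $K$ clusters. Cluster $k$ contains units $ik$, $i=1,\dots,n_k$, and $N=\sum_k n_k$. Its treatment vector is $\mathbf Z_k\in\{0,1\}^{n_k}$. Potential outcomes are fixed, and all randomness comes from the assignment.

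**Assumption 1 (Partial interference).** The potential outcome of unit $ik$ is a function $Y_{ik}(\mathbf z_k)$ of the treatments in cluster $k$.

**Assumption 2 (Bounded potential outcomes).** $|Y_{ik}(\mathbf z_k)|\le1$ for all $i$, $k$ and $\mathbf z_k$.

Let $\mathcal Y$ be the set of all potential outcomes satisfying these assumptions. We do not restrict the cluster sizes, nor do we impose a uniform lower bound on the probabilities of whole treatment vectors.

We drop the index $k$ when discussing one cluster. For $f:\{0,1\}^n\to\mathbb R$ and $v\in\mathbb R^n$, write
$$\Delta_jf(\mathbf z)=f(z_j=1,\mathbf z_{-j})-f(z_j=0,\mathbf z_{-j}),\qquad \Delta_v=\sum_jv_j\Delta_j .$$
For a positive definite matrix $Q$, let $\|v\|_Q=(v^\top Qv)^{1/2}$. Let $\operatorname{clip}(x)=\max\{-1,\min\{x,1\}\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise.

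## 3 Estimands

A *hypothetical assignment* is a collection $\alpha=(\alpha_1,\dots,\alpha_K)$, where $\alpha_k$ is any distribution on $\{0,1\}^{n_k}$. We call it *independent* if every $\alpha_k$ is a product distribution. The following estimands are those of Fang and Forastiere (2025).

**Definition 1 (Average and conditional spillover effects).** Let $S_{ik,jk}\ge0$ be the weight of receiver $ik$ and sender $jk$, with $S_{ik,ik}=0$. The average spillover effect (ASE) is
$$\tau(\alpha)=\sum_{k}\sum_{i,j}S_{ik,jk}\,\mathbb E_{\alpha_k}\big[\Delta_jY_{ik}(\mathbf Z_k)\big].$$
Given a sender covariate $X_{jk}$, the conditional spillover effect (CSE) $\tau(\alpha,x)$ is defined by the same formula, with weights $S_{ik,jk}(x)$ that vanish unless $X_{jk}=x$.

Write $s_{ik}=(S_{ik,jk})_j\in\mathbb R^{n_k}$ for the weights of receiver $ik$. Let $S_k=\sum_{i,j}S_{ik,jk}$ and $S_N=\sum_kS_k$. Clusters with $S_k=0$ play no role and are discarded.

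**Example 1 (Inward and outward effects).** Suppose that every cluster carries the same undirected $d$-regular network on $n$ units, with adjacency matrix $A$. The average inward and outward effects both have weights $S_{ik,jk}=A_{ij}/(Knd)$.

**Example 2 (Pairwise effect).** The average pairwise effect has weights $S_{ik,jk}=1/N$ for $i\ne j$.

**Definition 2 (Optimal risk).** Let
$$\mathcal R(\alpha)=\inf_{\beta,\hat\tau}\ \sup_{Y\in\mathcal Y}\ \mathbb E_\beta\big[(\hat\tau-\tau(\alpha))^2\big].$$
Here $\beta$ ranges over all distributions on $\{0,1\}^N$, and $\hat\tau$ over all functions of the observed treatments and outcomes. Define
$$\mathcal R^*=\inf_\alpha\mathcal R(\alpha),\qquad \mathcal R^{\rm ind}=\inf_{\alpha\text{ independent}}\mathcal R(\alpha).$$

**Remark 1.** In general, changing $\alpha$ changes the estimand. If the outcomes are polynomials of degree at most two in the treatments, however, $\tau(\alpha)$ depends only on the marginal treatment probabilities. This includes all three simulation models of Fang and Forastiere. The saturation assignments constructed below have marginals $1/2$, so in those models their estimand is exactly the Bernoulli$(1/2)$ estimand.

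## 4 Optimal assignments for the average spillover effect

We first compute the risk for a given $\alpha$. We then minimize it over $\alpha$, and finally turn to estimation and inference.

### 4.1 The risk under a given hypothetical assignment

In one cluster, $\mathbb E_\alpha\Delta_vf=\sum_{\mathbf z}\mu_v(\mathbf z)f(\mathbf z)$, where
$$\mu_v(\mathbf z)=\sum_jv_j(2z_j-1)\,\mathbb P_\alpha(\mathbf Z_{-j}=\mathbf z_{-j}).$$
Define
$$\mathrm{TV}_\alpha(v)=\sum_{\mathbf z}|\mu_v(\mathbf z)|=\max_{|f|\le1}\mathbb E_\alpha\Delta_vf,\qquad M_k(\alpha)=\sum_i\mathrm{TV}_{\alpha_k}(s_{ik}).\tag{1}$$
The map $\mathrm{TV}_\alpha$ is a norm and equals $2$ at each coordinate vector. Taking $f=\pm(2z_j-1)$ gives
$$\mathrm{TV}_\alpha(v)\ge2\|v\|_\infty.\tag{2}$$

**Proposition 1.** For every $\alpha$,
$$\tfrac3{64}\sum_kM_k(\alpha)^2\le\mathcal R(\alpha)\le\sum_kM_k(\alpha)^2 .$$
Moreover, with $b_k=\sum_i\|s_{ik}\|_2$, we have $\mathcal R^{\rm ind}\asymp\sum_kb_k^2$. This order is attained by $\alpha=\beta=\text{Bernoulli}(1/2)$.

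The proof, in Appendix A.1, uses standard sampling and two-point arguments. The proposition gives our baseline and reduces the problem to minimizing $M_k(\alpha)$, which involves $2^{n_k}$ variables.

### 4.2 Choosing the hypothetical assignment

**Definition 3 (Covariance program).** For cluster $k$, let
$$\nu_k=\inf\Big\{\sum_i\|s_{ik}\|_{\Sigma^{-1}}:\ \Sigma\succ0,\ \ \Sigma_{jj}\le1\text{ for all }j\Big\},\qquad \ell_k=\log(e\,b_k/\nu_k).$$

Taking $\Sigma=I$ gives $\nu_k\le b_k$, so $\ell_k\ge1$. Also $\nu_k>0$, since $\|v\|_{\Sigma^{-1}}\ge\|v\|_\infty$. The program is convex and has $O(n_k^2)$ variables: it is equivalent to minimizing $\sum_i\lambda_i^{-1/2}$ subject to the diagonal constraints and $\Sigma\succeq\lambda_is_{ik}s_{ik}^\top$ for all $i$.

**Theorem 1 (Optimal risk).** For all weights, all $K$ and all cluster sizes,
$$\tfrac3{256}\sum_k\nu_k^2\ \le\ \mathcal R^*\ \lesssim\ \sum_k\nu_k^2\,\ell_k .$$

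**Corollary 1.** Let $\gamma^2=\sum_kb_k^2\big/\sum_k\nu_k^2$. Then
$$\frac{\gamma^2}{\log(e\gamma)}\ \lesssim\ \frac{\mathcal R^{\rm ind}}{\mathcal R^*}\ \lesssim\ \gamma^2 .$$
Hence, along any sequence of problems, independent hypothetical assignments are rate optimal if and only if $\gamma$ stays bounded.

See Appendix A.2 for the proofs. The lower bound says that an assignment can make a receiver's effect easy to estimate only if the treatments vary together in the direction of that receiver's weights. Receivers compete for this variation because each treatment has bounded variance. The upper bound comes from the following construction.

**Definition 4 (Gaussian saturation assignment).** For each $k$, choose a feasible $\Sigma_k$ in Definition 3 with objective at most $2\nu_k$, and set $t_k=\sqrt{8\ell_k}$. Independently across clusters, draw $\mathbf G_k\sim\mathcal N(0,\Sigma_k)$ and put
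$$P_{jk}=\tfrac12+\tfrac14\operatorname{clip}(G_{jk}/t_k).$$
Given these probabilities, treat the units independently. Denote the resulting distribution of treatments by $\alpha^G$.

### 4.3 Estimation and inference

Suppose that $\alpha=\beta$, with full support and independent clusters. The estimator weight of Fang and Forastiere is then
$$W_{jk}=\frac{\mathbb P_\alpha(\mathbf Z_{-jk})}{\mathbb P_\alpha(\mathbf Z_k)}=\frac1{\mathbb P_\alpha(Z_{jk}\mid\mathbf Z_{-jk})}.$$
Put $\psi_{jk}=(2Z_{jk}-1)W_{jk}$. The Horvitz–Thompson and Hájek estimators are
$$\hat\tau_{ht}=\sum_kT_k,\quad T_k=\sum_iY_{ik}\,s_{ik}^\top\psi_k,\qquad\qquad\hat\tau_{hj}=S_N(\hat y_1-\hat y_0).$$
Here $\hat y_z$ is the average of $Y_{ik}$ over pairs with $Z_{jk}=z$, with weights $S_{ik,jk}W_{jk}$. We set $\hat y_z=0$ if those weights sum to zero. Theorem 1 of Fang and Forastiere (2025) states that their dyadic, receiver and sender regression estimators all equal $\hat\tau_{hj}$.

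**Theorem 2 (Attainment).** Let $\alpha=\beta=\alpha^G$ and $\rho^2=K\sum_kS_k^2/S_N^2$. Then $\hat\tau_{ht}$ is unbiased, and for every $Y\in\mathcal Y$,
$$\operatorname{var}(\hat\tau_{ht})\lesssim\sum_k\nu_k^2\ell_k,\qquad\mathbb E\big[(\hat\tau_{hj}-\tau(\alpha^G))^2\big]\lesssim\rho^2\sum_k\nu_k^2\ell_k .$$

The factor $\rho$ equals one when all clusters have the same total weight.

**Proposition 2 (Inference).** In the setting of Theorem 2, let $\sigma^2=\operatorname{var}(\hat\tau_{ht})$ and $\hat\sigma^2=\sum_k(T_k-\hat\tau_{ht}/K)^2$. If $\sum_k\nu_k^4\ell_k^2=o(\sigma^4)$, then
$$(\hat\tau_{ht}-\tau(\alpha^G))/\sigma\xrightarrow{d}\mathcal N(0,1),\qquad\hat\sigma^2\ge(1-o_p(1))\,\sigma^2 .$$

Both results are proved in Appendix A.3.

**Remark 2.** Computing $W_{jk}$ requires a Gaussian integral. An experimenter who records $\mathbf G_k$ can instead use
$$\tilde\psi_{jk}=4t_k(\Sigma_k^{-1}\mathbf G_k)_j+\mathbf 1\{|G_{jk}|\ge t_k\}\,\frac{Z_{jk}-P_{jk}}{P_{jk}(1-P_{jk})}.\tag{3}$$
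The statements about $\hat\tau_{ht}$ in Theorem 2 and Proposition 2 hold with $\tilde\psi$ in place of $\psi$, by the same proofs. The first term in (3) uses the variation in saturations. The second corrects for senders whose saturation was clipped, so that each pair receives exactly its prescribed weight.

## 5 Optimal assignments for conditional spillover effects

Section 4 applies to each CSE separately. Write $M_k(\alpha,x)$ and $\mathcal R(\alpha,x)$ for the quantities associated with the weights $S_{ik,jk}(x)$. To compare types of senders, one wants the same hypothetical assignment for every $x$. This requirement turns out to cost nothing.

Given assignments $\alpha^x$, one for each covariate value, define their *product* $\alpha^\circ$ as follows. In cluster $k$, draw the treatments of the units with $X_{jk}=x$ from their marginal distribution under $\alpha^x_k$, independently across values of $x$.

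**Theorem 3 (Simultaneous optimality).** For every $k$ and $x$, $M_k(\alpha^\circ,x)\le M_k(\alpha^x,x)$. Consequently, there is a single assignment $\alpha^\circ$ that minimizes all the $M_k(\cdot,x)$, and it satisfies
$$\mathcal R(\alpha^\circ,x)\le\tfrac{64}3\inf_\alpha\mathcal R(\alpha,x)\qquad\text{for every }x.$$
If each $\alpha^x$ is the Gaussian saturation assignment for the weights $S_{ik,jk}(x)$, then Theorem 2 holds under their product for every $x$.

In the last statement, $\alpha_k^x$ is taken to be Bernoulli$(1/2)$ in clusters where those weights vanish. The proof is given in Appendix A.4. The constant does not depend on the number of covariate values. The argument relies on conditioning on the *sender*, because different values of $x$ then involve disjoint sets of treatments.

## 6 Exact rates for four types of network

Consider Example 1. There $b_k=1/(K\sqrt d)$, so $\mathcal R^{\rm ind}\asymp1/(Kd)$ on every $d$-regular network. The optimal risk depends on more than the degree.

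Let $|A|=(A^2)^{1/2}$. The diagonal entry $\mathcal E_i=|A|_{ii}$ is called the energy of vertex $i$ (Arizmendi et al., 2018), and it lies in $[1,\sqrt d\,]$.

**Proposition 3.** In Example 1, $\ \min_i\mathcal E_i\le Kd\,\nu_k\le\max_i\mathcal E_i$.

On a vertex-transitive network, all vertices have the same energy $\mathcal E$, and $\gamma^2=d/\mathcal E^2$. Independent assignments are then rate optimal exactly when $\mathcal E$ has the largest possible order, $\sqrt d$.

**Theorem 4 (Exact rates).** In Example 1, the following hold for every $K\ge1$.

(a) *Small overlaps.* If any two units have at most $\kappa$ common neighbors, then, with constants depending only on $\kappa$,
$$\mathcal R^*\asymp\frac1{Kd}.$$

(b) *Discs.* Let the units form the torus $\mathbb Z_m^2$, and join units at Euclidean distance at most $r$. Suppose that $r\ge1$ is an integer and $m\ge4r$ is a power of two. Then
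$$\mathcal R^*\asymp\frac1{Kd^{3/2}}.$$

(c) *Rings.* Let the units form the cycle $\mathbb Z_n$, and join each to the $d/2$ nearest units on either side. Suppose that $d\ge2$ is even and $n\ge2d$. Then
$$\mathcal R^*\asymp\frac{\log^3d}{Kd^2}.$$

(d) *Cliques.* If the network is a disjoint union of cliques of size $d+1$, then
$$\mathcal R^*\asymp\frac1{Kd^2}.$$

Appendix B contains the proofs. In cases (c) and (d), $\ell_k$ grows like $\log d$. Cliques attain the lower bound of Theorem 1, and rings attain the upper bound. Neither bound can therefore be improved in general.

To interpret these rates, note that outcomes in $\mathcal Y$ that are additive in the treatments have $|\tau(\alpha)|\le2/d$. Reaching a worst-case error of order $1/d$ requires on the order of $d$ clusters under the best independent assignment. Under the optimal assignment, the four networks require on the order of $d$, $\sqrt d$, $\log^3d$ and $1$ clusters, respectively.

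For the pairwise effect, the gain is explicit at moderate cluster sizes.

**Proposition 4.** Consider Example 2 with clusters of size $n\ge2$. In each cluster, draw a saturation from $\mathrm{Beta}(3,3)$ and treat units independently with that probability. Take this assignment as both $\alpha$ and $\beta$. Then
$$\mathbb P(Z_{jk}=1\mid\mathbf Z_{-jk})=\frac{3+\sum_{l\ne j}Z_{lk}}{n+5},\qquad\sup_{Y\in\mathcal Y}\operatorname{var}(\hat\tau_{ht})\le\frac{45(n-1)}{(n+8)K}.$$
Under $\alpha=\beta=\text{Bernoulli}(1/2)$, the same supremum is at least $4(n-1)^2/(nK)$. Moreover, $\mathcal R^*\asymp1/K$ and $\mathcal R^{\rm ind}\asymp n/K$.

For $n=20$, the two variance bounds are about $31/K$ and $72/K$. For $n=100$, they are about $41/K$ and $392/K$.

## 7 Conclusion and discussion

The hypothetical assignment in a spillover estimand can change the minimax risk by a factor as large as the network degree. Whether it does is decided by a convex program that uses only the estimand weights, and so can be solved before the experiment. When a gain is available, correlated saturations achieve it up to a logarithmic factor, with no outcome model and with every unit treated with marginal probability one half.

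These results are useful when the investigator is free to choose the background assignment. If a particular Bernoulli policy is itself the object of interest, Proposition 1 gives the relevant limit. The results also concern worst-case risk under arbitrary within-cluster interference, and smaller outcome classes may admit faster rates.

Two questions remain open. For general weights, we have not identified an efficiently computable quantity that locates $\mathcal R^*$ between the two bounds of Theorem 1. We have also not optimized the constants in the Gaussian construction, which would matter for networks of moderate degree.

## Appendix A. Proofs for average and conditional effects

### A.1 The risk under a given assignment

*Proof of Proposition 1.* Write $\mu_{ik}$ for the measure $\mu_v$ with $v=s_{ik}$. Put $m_k(\mathbf z)=\sum_i|\mu_{ik}(\mathbf z)|$, so that $M_k=\sum_{\mathbf z}m_k(\mathbf z)$.

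*Upper bound.* Draw $\mathbf Z_k$ from $m_k/M_k$, independently across clusters. The estimator
$$\sum_k\frac{M_k}{m_k(\mathbf Z_k)}\sum_i\mu_{ik}(\mathbf Z_k)Y_{ik}$$
is unbiased. Its $k$th term is bounded by $M_k$, so its variance is at most $M^2:=\sum_kM_k^2$.

*Lower bound.* Let $\theta_k=M_k/(2M)$, and let $\omega$ be a uniform random sign. Given $\omega$, draw independent signs $\varepsilon_k(\mathbf z)$ with means $\omega\theta_k$, one for each $k$ and $\mathbf z$. Set $Y_{ik}(\mathbf z)=\varepsilon_k(\mathbf z)\operatorname{sgn}\mu_{ik}(\mathbf z)$. Then
$$\tau(\alpha)=\sum_k\sum_{\mathbf z}m_k(\mathbf z)\varepsilon_k(\mathbf z).$$

Under any design, the data are a function of $\mathbf Z$ and the signs $\xi_k=\varepsilon_k(\mathbf Z_k)$, and
$$\mathbb E[\tau(\alpha)\mid\mathbf Z,\xi,\omega]=\sum_km_k(\mathbf Z_k)\xi_k+\omega\sum_k\theta_k\{M_k-m_k(\mathbf Z_k)\}.$$
Each $\mu_{ik}$ has total mass zero, so $m_k(\mathbf z)\le M_k/2$. The coefficient of $\omega$ is therefore at least $M/4$, and the Bayes risk is at least $(M^2/16)\,\mathbb E\operatorname{var}(\omega\mid\mathbf Z,\xi)$.

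Given $\mathbf Z$ and $\omega=\pm1$, the vector $\xi$ has the product law $Q_\pm$ with means $\pm\theta_k$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{var}(\omega\mid\mathbf Z,\xi)=\sum_\xi\frac{2Q_+Q_-}{Q_++Q_-}\ge\Big(\sum_\xi\sqrt{Q_+Q_-}\Big)^2=\prod_k(1-\theta_k^2)\ge\frac34 .$$
This gives the constant $3/64$.

*Independent assignments.* Suppose that the treatments are independent with probabilities $p_j\in(0,1)$, and put $\chi_j=(Z_j-p_j)/\{p_j(1-p_j)\}$. Then $\mathrm{TV}_\alpha(v)=\mathbb E|\sum_jv_j\chi_j|$ and $\mathbb E|\chi_j|=2$.

For independent uniform signs $\epsilon_j$, Szarek (1976) proves that $\mathbb E|\sum_j\epsilon_jx_j|\ge\|x\|_2/\sqrt2$. Symmetrization, this inequality and Jensen's inequality give
$$\mathrm{TV}_\alpha(v)\ge\frac12\mathbb E\Big|\sum_j\epsilon_jv_j\chi_j\Big|\ge\frac1{2\sqrt2}\mathbb E\Big(\sum_jv_j^2\chi_j^2\Big)^{1/2}\ge\frac{\|v\|_2}{\sqrt2}.$$
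By continuity, the resulting bound also holds when some $p_j\in\{0,1\}$. Thus $\mathcal R^{\rm ind}\gtrsim\sum_kb_k^2$.

Under $\alpha=\beta=\text{Bernoulli}(1/2)$, we have $\|v^\top\psi\|_{L^2}=2\|v\|_2$. Hence $\hat\tau_{ht}$ has variance at most $4\sum_kb_k^2$. ∎

### A.2 The optimal risk

The lower bound rests on an inequality of Cramér–Rao type for the norm in (1).

**Lemma 1.** For any distribution $\alpha$ on $\{0,1\}^n$, let $\Sigma=2\operatorname{cov}_\alpha(\mathbf Z)+\frac12I$. Then $\Sigma$ is feasible in Definition 3, and $\mathrm{TV}_\alpha(v)\ge\frac12\|v\|_{\Sigma^{-1}}$ for all $v$.

*Proof.* Feasibility follows from $\operatorname{var}(Z_j)\le1/4$. For $v\neq0$, let $w=\Sigma^{-1}v/\|v\|_{\Sigma^{-1}}$ and $L=w^\top(\mathbf Z-\mathbb E\mathbf Z)$. Then $v^\top w=\|v\|_{\Sigma^{-1}}$ and $w^\top\Sigma w=1$. The second identity gives $\mathbb EL^2\le1/2$ and $\|w\|_2^2\le2$.

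Take $f=\sin L$ in (1). Taylor's theorem gives $|\Delta_jf-w_j\cos L|\le w_j^2/2$, and $\mathbb E\cos L\ge1-\mathbb EL^2/2\ge3/4$. Therefore
$$\mathrm{TV}_\alpha(v)\ge\tfrac34\|v\|_{\Sigma^{-1}}-\|v\|_\infty\ge\tfrac34\|v\|_{\Sigma^{-1}}-\tfrac12\mathrm{TV}_\alpha(v),$$
where the last step uses (2). Rearranging proves the claim. ∎

For the upper bounds, let $\alpha$ have full support. Call an integrable random variable $\phi$ a *representer* of $v$ if
$$\mathbb E[\phi f(\mathbf Z)]=\mathbb E\Delta_vf(\mathbf Z)\quad\text{for every }f.$$
It may depend on auxiliary variables used to draw $\mathbf Z$. Representers combine linearly, and $v^\top\psi=\mu_v(\mathbf Z)/\alpha(\mathbf Z)$ is one. Taking $f$ to be the indicator of a point shows that every representer satisfies $\mathbb E[\phi\mid\mathbf Z]=v^\top\psi$. Hence, for $p\ge1$,
$$\mathrm{TV}_\alpha(v)=\|v^\top\psi\|_{L^1}\le\|v^\top\psi\|_{L^p}\le\|\phi\|_{L^p}.\tag{4}$$

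Now suppose that, given the auxiliary variables, the treatments are independent with probabilities $P\in(0,1)^n$. Write $\mathbb E'$ for this conditional expectation. Let $\bar f$ be the multilinear extension of $f$ to $[0,1]^n$, and let $\chi_j=(Z_j-P_j)/\{P_j(1-P_j)\}$. Direct calculation gives
$$\mathbb E'f(\mathbf Z)=\bar f(P),\qquad\mathbb E'\Delta_jf(\mathbf Z)=\partial_j\bar f(P)=\mathbb E'[\chi_jf(\mathbf Z)].\tag{5}$$
In particular, $v^\top\chi$ represents $v$.

**Lemma 2.** Under $\alpha^G$, the variable $v^\top\tilde\psi_k$ defined by (3) represents $v$, and
$$H_k:=\sum_i\|s_{ik}^\top\tilde\psi_k\|_{L^4}\le37\,\nu_k\sqrt{\ell_k}.$$

*Proof.* Drop the index $k$. The function $\bar f(P)$ is bounded and Lipschitz in $\mathbf G$. Gaussian integration by parts and (5) give
$$\mathbb E\big[4t(\Sigma^{-1}\mathbf G)_jf(\mathbf Z)\big]=\mathbb E\big[\mathbf 1\{|G_j|<t\}\,\partial_j\bar f(P)\big].$$
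With $I_j=\mathbf 1\{|G_j|\ge t\}$, equation (5) also gives $\mathbb E[I_j\chi_jf(\mathbf Z)]=\mathbb E[I_j\,\partial_j\bar f(P)]$. Adding the two identities yields $\mathbb E[\tilde\psi_jf]=\mathbb E\Delta_jf$.

The Gaussian part of $v^\top\tilde\psi$ has $L^4$ norm $3^{1/4}\cdot4t\|v\|_{\Sigma^{-1}}$. Given $\mathbf G$, the remaining part is a sum of independent centered terms bounded by $4|v_j|I_j$. Since $\mathbb EI_j\le e^{-t^2/2}$, its fourth moment is at most
$$3\cdot4^4\,\mathbb E\Big(\sum_jv_j^2I_j\Big)^2\le3\cdot4^4\,\|v\|_2^4\,e^{-t^2/2}.$$
Thus
$$\|v^\top\tilde\psi\|_{L^4}\le6t\|v\|_{\Sigma^{-1}}+6e^{-t^2/8}\|v\|_2 .$$
Sum over $v=s_i$, using $t=\sqrt{8\ell}$ and $e^{-\ell}b=\nu/e$. The total is at most $12\sqrt8\,\nu\sqrt\ell+6\nu/e\le37\nu\sqrt\ell$. ∎

*Proof of Theorem 1.* Lemma 1 gives $M_k(\alpha)\ge\nu_k/2$ for every $\alpha$. Lemma 2 and (4) give $M_k(\alpha^G)\le37\nu_k\sqrt{\ell_k}$. Apply Proposition 1. ∎

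*Proof of Corollary 1.* Jensen's inequality, with weights proportional to $\nu_k^2$, gives
$$\sum_k\nu_k^2\ell_k=\sum_k\nu_k^2\Big(1+\tfrac12\log\frac{b_k^2}{\nu_k^2}\Big)\le\log(e\gamma)\sum_k\nu_k^2 .$$
Combine this with Theorem 1 and Proposition 1. ∎

### A.3 Estimation and inference

*Proof of Theorem 2.* Write $\tau=\tau(\alpha^G)$ and $H^2=\sum_kH_k^2$. Since $s_{ik}^\top\psi_k$ represents $s_{ik}$, the estimator $\hat\tau_{ht}$ is unbiased. The $T_k$ are independent, and $\|T_k\|_{L^4}\le H_k$ by Assumption 2 and (4). Therefore
$$\operatorname{var}(\hat\tau_{ht})\le H^2,\qquad|\tau|\le\sum_kH_k\le\sqrt K\,H.$$

For the Hájek estimator, define
$$\hat S_z=\sum_{k,i,j}S_{ik,jk}W_{jk}\mathbf 1\{Z_{jk}=z\},\qquad\bar S=\frac{\hat S_1+\hat S_0}2,\qquad\bar y=\frac{\hat y_1+\hat y_0}2.$$
Since $\hat\tau_{ht}=\hat S_1\hat y_1-\hat S_0\hat y_0$, we have the identity
$$\frac{\bar S}{S_N}(\hat\tau_{hj}-\tau)=(\hat\tau_{ht}-\tau)-\bar y\,(\hat S_1-\hat S_0)-\tau\Big(\frac{\bar S}{S_N}-1\Big).\tag{6}$$
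The difference $\hat S_1-\hat S_0$ is the Horvitz–Thompson estimator for outcomes identically one, and $|\bar y|\le1$. The first two terms on the right therefore each have $L^2$ norm at most $H$.

Because $P_{jk}\in[1/4,3/4]$, we have $W_{jk}\in[4/3,4]$. Cluster $k$ thus contributes to $\bar S$ a term in $[2S_k/3,\,2S_k]$ with mean $S_k$. It follows that $\bar S\ge2S_N/3$ and $\operatorname{var}(\bar S)\le\frac49\sum_kS_k^2$. The last term of (6) has $L^2$ norm at most $\frac23\rho H$, so
$$\|\hat\tau_{hj}-\tau\|_{L^2}\le(3+\rho)H\le4\rho H.$$
Lemma 2 completes the proof. ∎

*Proof of Proposition 2.* The hypothesis gives $\sum_k\mathbb ET_k^4\le\sum_kH_k^4=o(\sigma^4)$, so Lyapunov's theorem yields asymptotic normality. With $\tau_k=\mathbb ET_k$, Chebyshev's inequality gives
$$\sum_kT_k^2=\sigma^2+\sum_k\tau_k^2+o_p(\sigma^2).$$
By Hölder's inequality, $\sigma^2\le(K\sum_kH_k^4)^{1/2}$ and $|\tau|\le K^{3/4}(\sum_kH_k^4)^{1/4}$. Hence $K\to\infty$ and $|\tau|=o(K\sigma)$, which imply $\hat\tau_{ht}^2/K=\tau^2/K+o_p(\sigma^2)$. The claim follows from $\hat\sigma^2=\sum_kT_k^2-\hat\tau_{ht}^2/K$ and $\sum_k\tau_k^2\ge\tau^2/K$. ∎

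### A.4 Conditional effects

*Proof of Theorem 3.* Fix a cluster and a value $x$. Let $B=\{j:X_j=x\}$, and let $v$ be supported on $B$. Given $f$ with $|f|\le1$, define $f_B(\mathbf z_B)=\mathbb E_{\alpha^\circ}f(\mathbf z_B,\mathbf Z_{B^c})$. Independence of $\mathbf Z_B$ and $\mathbf Z_{B^c}$ gives
$$\mathbb E_{\alpha^\circ}\Delta_vf=\mathbb E_{\alpha^x}\Delta_vf_B\le\mathrm{TV}_{\alpha^x}(v).$$
Maximizing over $f$ and summing over receivers proves the first assertion. Each $M_k(\cdot,x)$ is continuous on a simplex, so it has a minimizer. The product of these minimizers satisfies the risk bound by Proposition 1.

For the last assertion, note that under $\alpha^\circ$ the variables $\psi_j$, $j\in B$, are those of the marginal distribution of $\mathbf Z_B$. A representer of $v$ under $\alpha^x$ also represents $v$ for this marginal. By (4) and Lemma 2, the bound $\sum_i\|s_{ik}(x)^\top\psi_k\|_{L^4}\le H_k$ therefore holds under $\alpha^\circ$. We also still have $W_{jk}\in[4/3,4]$. Together with independence across clusters, these are the only properties used in the proof of Theorem 2. ∎

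## Appendix B. Proofs of the exact rates

Let $a_i$ be row $i$ of $A$, and let $e_i$ be the $i$th coordinate vector. By Proposition 1,
$$\mathcal R^*\asymp\frac{J(A)^2}{Kd^2},\qquad\text{where }J(A)=\min_\alpha\frac1n\sum_i\mathrm{TV}_\alpha(a_i).\tag{7}$$
By (2), $J(A)\ge2$.

Consider the spectral distribution of $A$ at vertex $i$. It is supported on $[-d,d]$, and its first, second and fourth absolute moments are $\mathcal E_i$, $d$ and $(A^4)_{ii}$. Hölder's inequality gives the known bounds
$$1\le\mathcal E_i\le\sqrt d,\qquad\mathcal E_i\ge d^{3/2}\big/(A^4)_{ii}^{1/2}.\tag{8}$$

*Proof of Proposition 3.* By definition, $Kd\,\nu_k=\inf_\Sigma n^{-1}\sum_i\|a_i\|_{\Sigma^{-1}}$.

For the upper bound, let $\bar{\mathcal E}=\max_i\mathcal E_i$ and take $\Sigma=(|A|+\epsilon I)/(\bar{\mathcal E}+\epsilon)$. Since $A(|A|+\epsilon I)^{-1}A\preceq|A|$, we get $\|a_i\|^2_{\Sigma^{-1}}\le(\bar{\mathcal E}+\epsilon)\mathcal E_i$. Let $\epsilon\downarrow0$.

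For the lower bound, write $|A|=AO$, where $O$ is orthogonal with columns $o_i$. Then $\mathcal E_i=a_i^\top o_i\le\|a_i\|_{\Sigma^{-1}}\|o_i\|_\Sigma$. Since $\sum_i\|o_i\|_\Sigma^2=\operatorname{tr}\Sigma\le n$, Jensen's inequality gives $\sum_i\|o_i\|_\Sigma^{-1}\ge n$. ∎

*Proof of Theorem 4(a).* We have
$$(A^4)_{ii}=d^2+\sum_{l\ne i}(A^2)_{il}^2\le(1+\kappa)d^2,$$
so $\mathcal E_i^2\ge d/(1+\kappa)$ by (8). Proposition 3 and Theorem 1 give the lower bound. The upper bound follows from $\mathcal R^*\le\mathcal R^{\rm ind}$. ∎

*Proof of Theorem 4(b).* Here $d\asymp r^2$, so it suffices to show that $\mathcal E\gtrsim\sqrt r$ and $J(A)\lesssim\sqrt r$.

*Lower bound.* Let $D_r(x)=\sum_{u\in\mathbb Z^2,\,\|u\|_2\le r}e^{\mathrm iu^\top x}$. We use the classical estimate
$$\frac1{(2\pi)^2}\int_{[0,2\pi]^2}|D_r(x)|\,dx\gtrsim\sqrt r\qquad(r\ge1)$$
for spherical Lebesgue constants (Il'in, 1968; see Liflyand, 2006).

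Let $V$ be the product of two de la Vallée Poussin kernels. Its Fourier coefficients equal one on $[-r,r]^2$ and vanish outside $[-2r,2r]^2$, and its normalized $L^1$ norm is at most $9$. Because $m>3r$,
$$D_r(x)=m^{-2}\sum_yD_r(y)V(x-y),$$
where $y$ ranges over the grid $(2\pi/m)\mathbb Z_m^2$. Hence $m^{-2}\sum_y|D_r(y)|\gtrsim\sqrt r$.

The eigenvalues of $A$ are $D_r(y)-1$. By vertex transitivity, $\mathcal E$ is their mean absolute value. Thus $2\mathcal E\ge\mathcal E+1\gtrsim\sqrt r$.

*Upper bound.* Give each dyadic square $Q$ of the torus an independent variable $U_Q\sim\mathrm{Beta}(3,3)$. Let $Q_s(j)$ be the dyadic square of side $2^s$ containing $j$, and treat the units conditionally independently with probabilities
$$P_j=\tfrac12+\sum_{s=0}^{\log_2m}c_s\big(U_{Q_s(j)}-\tfrac12\big)\in[\tfrac14,\tfrac34],\qquad c_s=2^{-s/4}/13 .$$
By Lemma 3 in Appendix C, the indicator of a square of side $2^s$ has a centered representer with variance $40/c_s^2$. These representers are independent across squares.

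The vector $a_i+e_i$ is the indicator of a disc. Partition this disc into the maximal dyadic squares that it contains. The parent of such a square contains a point outside the disc. A maximal square of side $2^s$ therefore lies in the annulus of points whose distance from $i$ is in $(r-2^{s+2},r]$. This annulus has $O(r2^s)$ lattice points, so there are $O(r2^{-s})$ such squares.

Summing their representers gives a representer of $a_i+e_i$ with variance
$$\lesssim\sum_{s\ge0}r\,2^{-s}\,2^{s/2}\lesssim r .$$
By (4) and the triangle inequality, $\mathrm{TV}_\alpha(a_i)\lesssim\sqrt r$. ∎

*Proof of Theorem 4(c).*

*Upper bound.* The eigenvalues of $A+I$ are $\sin((d+1)\pi l/n)/\sin(\pi l/n)$ for $-n/2<l\le n/2$, with value $d+1$ at $l=0$. Their absolute values are at most $\min\{d+1,\,n/(2|l|)\}$, and averaging gives $\mathcal E\lesssim\log d$. Also $\ell_k\le\log(e\sqrt d)$. Apply Proposition 3 and Theorem 1.

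*Lower bound.* We show that $J(A)\gtrsim\log^{3/2}d$. Since $J(A)\ge2$, we may assume $d\ge25$. Let $h$ be the largest integer with $25^h\le d$, and put $q=5^h$.

Consider the window $\{1,\dots,q^2\}$. For $p$ in the window, let $v_p=a_i+e_i$ with $i=p+d/2$. This is the indicator of $\{p,\dots,p+d\}$. Because $q^2\le d$ and $n\ge2d$, its restriction to the window is the step $\mathbf 1\{j\ge p\}$.

Split the window into $q$ consecutive blocks of size $q$. Let $\bar{\mathbf z}\in[0,1]^q$ be the vector of block means, and let $c(p)$ be the block containing $p$. Take the functions $F_c$ and vectors $y_c$ of Lemma 4 in Appendix C. With $\mathbf U$ a vector of $q$ independent $\mathrm{Beta}(3,3)$ variables, define
$$\tilde F_c(x)=\mathbb EF_c(x+\mathbf U),\qquad f_p(\mathbf z)=\tilde F_{c(p)}(\bar{\mathbf z}).$$
Then $|f_p|\le1$.

The Beta density $g$, extended by zero, has an absolutely continuous derivative, and $\int|g''|=40/\sqrt3<24$. Hence $|\partial_l^2\tilde F_c|\le24$ for every coordinate $l$. For a unit $j$ in block $l$, Taylor's theorem gives
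$$\big|\Delta_jf_p(\mathbf z)-q^{-1}\partial_l\tilde F_{c(p)}(\bar{\mathbf z})\big|\le12/q^2 .$$
Sum over the at most $q^2$ units $j\ge p$ in the window. Since $F_{c(p)}$ does not depend on coordinate $c(p)$,
$$\Delta_{v_p}f_p(\mathbf z)\ge\mathbb E\big[y_{c(p)}^\top\nabla F_{c(p)}(\bar{\mathbf z}+\mathbf U)\big]-12 .$$
The vector $\bar{\mathbf z}+\mathbf U$ has a density on $[0,2]^q$. Averaging over $p$ and applying Lemma 4 gives, for every $\mathbf z$,
$$q^{-2}\sum_p\Delta_{v_p}f_p(\mathbf z)\ge h^{3/2}/800-12 .$$

By (1), the same lower bound holds for $q^{-2}\sum_p\mathrm{TV}_\alpha(v_p)$, for every $\alpha$. Average over the $n$ rotations of the window and use $\mathrm{TV}_\alpha(e_i)=2$. This gives $J(A)\ge h^{3/2}/800-14$. Since $J(A)\ge2$, we conclude that $8J(A)\ge h^{3/2}/800$. Now apply (7). ∎

*Proof of Theorem 4(d) and Proposition 4.* Give each clique $Q$ an independent saturation $U\sim\mathrm{Beta}(3,3)$. For $i\in Q$, Lemma 3 and (5) provide two representers of $a_i=\mathbf 1_Q-e_i$:
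$$\phi_1=\lambda(U)-\chi_i,\qquad\phi_2=\sum_{j\in Q\setminus\{i\}}\chi_j .$$
Given $U$, the $\chi_j$ are independent and centered, and $\mathbb E\chi_j^2=\mathbb E[\{U(1-U)\}^{-1}]=5$. Thus $\phi_1$ and $\phi_2$ are orthogonal, with second moments $45$ and $5d$. Their best convex combination has second moment $45d/(d+9)$. Hence $2\le J(A)\le\sqrt{45}$, and (7) proves part (d).

In Proposition 4, each cluster is a clique with $d=n-1$. The formula for the conditional treatment probability follows from Beta–binomial conjugacy. By (4),
$$\|T_k\|_{L^2}^2\le\frac{45(n-1)}{(n+8)K^2},$$
which gives the variance bound. Under Bernoulli$(1/2)$, outcomes that are constant at $+1$ or $-1$ within each cluster give $T_k=\pm\frac{n-1}{Kn}\sum_j\psi_{jk}$. The variance of $\hat\tau_{ht}$ is then $4(n-1)^2/(nK)$. Finally, the weights are $d$ times those of Example 1, so $\mathcal R^*$ and $\mathcal R^{\rm ind}$ are multiplied by $d^2$. ∎

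## Appendix C. Intermediate results

**Lemma 3.** Suppose that treatments are conditionally independent with probabilities $P=P'+cU\mathbf 1_Q$, where $c>0$, $Q$ is a set of units, and $U\sim\mathrm{Beta}(3,3)$ is independent of $P'$. Let $\lambda(u)=2(2u-1)/\{u(1-u)\}$. Then $\lambda(U)/c$ represents $\mathbf 1_Q$, and it has mean zero and variance $40/c^2$.

*Proof.* The density $g(u)=30u^2(1-u)^2$ vanishes at both endpoints, and $\lambda=-g'/g$. Integration by parts and (5) give
$$\mathbb E[\lambda(U)f(\mathbf Z)]=c\sum_{j\in Q}\mathbb E\,\partial_j\bar f(P)=c\,\mathbb E\Delta_{\mathbf 1_Q}f.$$
The mean is zero by symmetry, and $\mathbb E\lambda(U)^2=120\int_0^1(2u-1)^2du=40$. ∎

The next lemma supplies the test functions for rings. The idea of tracking subtree extremes along a random path comes from Bairaktari et al. (2026); see also Harrison and Leeman (2026). We need a pointwise bound averaged over the position of the step, and we prove it directly.

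**Lemma 4.** Let $h\ge1$ and $q=5^h$. For $c=1,\dots,q$, let $y_c\in\mathbb R^q$ be the indicator of $\{c+1,\dots,q\}$. There are Lipschitz functions $F_c:\mathbb R^q\to[-1,1]$ such that $F_c$ does not depend on $x_c$ and, for almost every $x\in[0,2]^q$,
$$\frac1q\sum_{c=1}^qy_c^\top\nabla F_c(x)\ge\frac{h^{3/2}}{800}.$$

*Proof.* Identify $1,\dots,q$, from left to right, with the leaves of a complete $5$-ary tree of depth $h$. For a node $u$, let $m_u(x)$ be the maximum of $x$ over the leaves below $u$. If $u$ has children $u1,\dots,u5$, put
$$D_u=2m_{u3}-m_{u1}-m_{u5}.$$

For a leaf $c$, let $u_0,\dots,u_h=c$ be its path from the root. Set $\eta_s=1$ if $u_{s+1}$ is the second child of $u_s$, $\eta_s=-1$ if it is the fourth, and $\eta_s=0$ otherwise. With $\delta=40/h$, define
$$L_c=\sum_{s=0}^{h-1}\eta_s\operatorname{clip}(D_{u_s}/\delta),\qquad F_c=\operatorname{clip}\Big(\frac{L_c}{2\sqrt h}\Big).$$
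These functions are Lipschitz. When $\eta_s\ne0$, the leaf $c$ lies below a child that does not enter $D_{u_s}$, so $F_c$ does not depend on $x_c$.

Replace $x$ by $x+\epsilon y_c$ with $\epsilon>0$. If $\eta_s=1$, the maxima of the third and fifth children rise by $\epsilon$ and that of the first is unchanged, so $D_{u_s}$ rises by $\epsilon$. If $\eta_s=-1$, only the fifth child's maximum rises among these three, so $D_{u_s}$ falls by $\epsilon$. Every term of $L_c$ is therefore nondecreasing in $\epsilon$. Wherever $F_c$ is differentiable,
$$y_c^\top\nabla F_c\ge\frac{N_c\,\mathbf 1\{|L_c|<2\sqrt h\}}{2\delta\sqrt h},\qquad N_c=\sum_s\eta_s^2\,\mathbf 1\{|D_{u_s}|<\delta\}.\tag{9}$$

Now fix $x\in[0,2]^q$ at which every $F_c$ is differentiable, and draw $c$ uniformly. Since $m_u\ge m_{ul}$ for each child $ul$,
$$|D_u|\le2\sum_{l=1}^5(m_u-m_{ul})=10\,\mathbb E[m_{u_s}-m_{u_{s+1}}\mid u_s=u].$$
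The differences telescope along the path, so $\sum_s\mathbb E|D_{u_s}|\le20$. Markov's inequality gives $\sum_s\mathbb P(|D_{u_s}|\ge\delta)\le h/2$. The variable $\eta_s$ is independent of $u_s$ and is nonzero with probability $2/5$. Hence $\mathbb EN_c\ge h/5$.

The terms of $L_c$ are martingale differences, so $\mathbb EL_c^2\le2h/5$ and $\mathbb P(|L_c|\ge2\sqrt h)\le1/10$. Since $N_c\le h$,
$$\mathbb E\big[N_c\,\mathbf 1\{|L_c|<2\sqrt h\}\big]\ge\frac h5-\frac h{10}=\frac h{10}.$$
Averaging (9) gives the lower bound $(h/10)/(2\delta\sqrt h)=h^{3/2}/800$. ∎
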